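# When Should Limited Treatment Be Concentrated? One-off Allocation Across Interconnected SIS Sub-populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dangerfield, Vyska and Gilligan (2019) considered a treatment budget divided once among $n$ independent susceptible–infected–susceptible sub-populations. They showed that minimising long-term infection leaves at most one sub-population partially treated, and they left the interconnected case open. We allow any directed contact network with transmission inside each sub-population, and arbitrary sizes, costs and treatment efficacies. Each connected part of the network is assumed to be a single sub-population, or to start at or above its untreated endemic level, or to start at positive levels no higher than its fully treated one, or to start at any positive levels with a sufficiently mild treatment. An allocation lying exactly on a tipping threshold is counted as crossing it. We prove that every optimal allocation partially treats at most $1+m$ sub-populations, where $m$ is the number of treated sub-populations that fail an explicit mixing inequality. With uniform transmission rates and $R_0>1$, we have $m=0$ whenever at most a fraction $1/(R_0+1)$ of transmission occurs between sub-populations. The bound is attained for every $m\ge1$. Some restriction on the initial state is necessary: without one, arbitrarily weak coupling can make arbitrarily many partial treatments essential.

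## 1 Introduction

A planner with too little treatment for every infected host can spread it thinly or concentrate it. For susceptible–infected–susceptible (SIS) epidemics there is considerable support for concentration. Rowthorn et al. (2009) find that, of two identical interconnected regions, the less infected should have priority. Anderson et al. (2012) give conditions under which each year's budget should go to a single group. Both studies allow resources to be moved over time.

The work closest to ours is Dangerfield et al. (2019), where treatment capacity is allocated once among $n$ heterogeneous sub-populations. A sub-population is *saturated* if its capacity eventually covers all of its infected hosts. Their main result is that, with at most one exception, an optimal allocation either saturates a sub-population or gives it nothing. The proof uses closed formulae for the equilibria, and so requires that no infection passes between sub-populations. The authors identify $n$ interconnected sub-populations as an open problem, for which they expect computational methods to be needed. Work on general networks, such as Preciado et al. (2014) and Delmas et al. (2025), concerns controls that change rates or vaccinate hosts. Those models lack the capacity limit, which is what creates bistability and makes the objective discontinuous.

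We address three questions.

- Does concentration remain optimal when infection passes between sub-populations?
- How many exceptions can strong coupling create?
- Does the answer depend on the initial state of the epidemic?

Theorem 1 bounds the number of partially treated sub-populations on an arbitrary network, in the four settings of Table 1. It contains the one-exception result for independent sub-populations, and gives the same conclusion over an explicit range of coupling strengths. Theorem 2 shows that the bound is attained. Theorem 3 shows that it fails for unrestricted initial states.

The use of concavity to push the optimum to a boundary comes from Dangerfield et al. (2019). Counting one linear condition for each reverse convex constraint is a familiar idea in optimisation (Hillestad and Jacobsen 1980), and Preciado et al. (2014) use a logarithmic change of variables for a different epidemic problem. The new steps are a concavity property of the coupled infection terms and a matching of tipping points to saturated sub-populations.

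## 2 Methods

### 2.1 Model

Sub-population $i$ has size $N_i>0$ and infected proportion $I_i$. At most a proportion $\gamma_i$ of its hosts can be treated at once, and treatment adds $\eta_i>0$ to the recovery rate. We describe an allocation by $u_i=\eta_i\gamma_i\ge0$. The dynamics are

$$\frac{dI_i}{dt}=\mu_iF_i(I,u),\qquad F_i(I,u)=g_i(I)-\min(\eta_iI_i,u_i),\qquad g_i(I)=(1-I_i)(BI)_i-I_i. \tag{1}$$

Rates in sub-population $i$ are measured in units of its natural recovery rate $\mu_i>0$. The transmission matrix $B=(\beta_{ij})$ is nonnegative with $\beta_{ii}>0$, and we put $b_i=\sum_{j\ne i}\beta_{ij}$. Diagonal $B$ gives the model of Dangerfield et al. (2019).

The *outcome* of $u$ is

$$X(u)=\lim_{\theta\downarrow1}\ \limsup_{t\to\infty}I(t;\theta u). \tag{2}$$

The outer limit counts an allocation exactly on a tipping threshold as crossing it, as in Table 2 of Dangerfield et al. (2019). Without this convention a minimum need not exist. For any $\theta>1$, the actual long-term prevalence under $\theta u$ is at most $X(u)$.

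Let $k_i>0$ be the cost per host treated and $c_i=k_iN_i/\eta_i$. The problem is to

$$\text{minimise }J(u)=N\cdot X(u)\quad\text{subject to}\quad u\ge0,\quad c\cdot u\le M. \tag{3}$$

Sub-population $i$ is *untreated* if $u_i=0$, *saturated* if $u_i\ge\eta_iX_i(u)$, and *partially treated* if $0<u_i<\eta_iX_i(u)$.

Inequalities, exponentials, logarithms and the product $\circ$ of vectors are componentwise. We write $x\ll y$ if $x_i<y_i$ for all $i$. Since $g$ is quadratic,

$$g(z+d)=g(z)+A(z)d-d\circ Bd,\qquad A(z)=\operatorname{diag}(1-z)B-\operatorname{diag}(1+Bz). \tag{4}$$

For a set $T$ of sub-populations, $A_T(z)$ denotes $A(z)$ with $\eta_i$ subtracted from the $i$th diagonal entry for each $i\in T$.

These matrices have nonnegative off-diagonal entries. For such a matrix $A$, let $\sigma(A)$ be the largest real part of an eigenvalue. We use two standard facts (Berman and Plemmons 1994, Chs. 2 and 6).

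- If $A$ is irreducible (including $1\times1$), then $\sigma(A)$ has strictly positive left and right eigenvectors, and it decreases strictly when a diagonal entry is decreased.
- $\sigma(A)<0$ if and only if $Ar\ll0$ for some $r\ge0$. In that case $-A^{-1}\ge0$, and every principal submatrix also has $\sigma<0$.

### 2.2 Initial Conditions and Mixing

Let $\bar I$ and $\underline I$ be the greatest equilibria with no treatment and with full treatment ($\gamma_i=1$ for all $i$), respectively. Put $\bar s_i=1-\bar I_i>0$.

A *cluster* is a connected component of the contact network when directions are ignored. Different clusters interact only through the budget. Table 1 lists the types of cluster that we consider.

**Table 1** Types of cluster. Vectors and matrices are restricted to the cluster.

| Type | Condition |
|---|---|
| I. Isolated | A single sub-population, with any $I(0)$ |
| II. Established epidemic | $I(0)\ge\bar I$ |
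| III. Early intervention | $0\ll I(0)\le\underline I$ |
| IV. Mild treatment | $\underline I\gg0$ and $\sigma(A(\underline I))<0$, with any $I(0)\gg0$ |

Types I–III permit bistability. Type II also gives the worst case over all initial states. For a single sub-population, the parameter condition of type IV is $\eta<(\beta-1)/2$.

Call sub-population $i$ *locally driven* if

$$1+b_i\le\bar s_i(2+\bar s_i)\beta_{ii}, \tag{5}$$

and *import-driven* otherwise. An isolated sub-population with $\beta_{ii}>1$ has $\bar s_i=1/\beta_{ii}$ and is locally driven. Section 3.1 gives conditions in terms of $B$ alone.

### 2.3 Model Analysis

Let $m(u)$ be the number of import-driven sub-populations with $u_i>0$.

**Theorem 1.** *Suppose that every cluster is of one of the types I–IV. Then problem (3) has a solution. If an allocation $u$ partially treats more than $1+m(u)$ sub-populations, then there are allocations arbitrarily close to $u$ with the same cost and strictly smaller $J$.*

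*In particular, if all sub-populations are locally driven, every optimal allocation saturates a subset of them, partially treats at most one, and leaves the others untreated.*

The difficulty is that moving resources between two partially treated sub-populations changes the infection pressure elsewhere, which can undo saturation and make $J$ jump upwards. We construct a transfer that compensates for all such effects at once.

A state $I\in[0,1]^n$ is a *subsolution* if $F(I,u)\ge0$ and a *supersolution* if $F(I,u)\le0$. It is *strict* for $u$ if $F_i(I,u)>0$ whenever $I_i>0$. The following description of outcomes is proved in Appendix A.

**Lemma 1.** *On a cluster of type I–IV, $X(u)$ is an equilibrium, $X(u)\le\bar I$, and $X$ is lower semicontinuous. Moreover:*

*(a) For type II, $X(u)$ lies above every strict state and is a limit of strict states.*

*(b) For types III and IV, $X(u)\gg0$, and $X(u)\le z$ for every supersolution $z\gg0$.*

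*(c) For type I, if the sub-population is partially treated, then $X(u)$ is also the outcome from $I(0)=1$.*

#### 2.3.1 Concavity in Exponential Coordinates

With coupling, $g_i$ is not concave in $I$. The coordinates $e^{I_j}$ restore the tangent inequalities that we need. The proof is in Appendix B.

**Lemma 2.** *Let $0\le z,I\le\bar I$ and $w=e^{I-z}-1$.*

*(a) If $i$ is locally driven, then $g_i(I)\le g_i(z)+(A(z)w)_i$.*

*(b) Let $i$ be arbitrary and $\alpha,\rho\ge0$. If $g_i(z)=\alpha z_i+\rho$ and $g_i(I)>\alpha I_i+\rho$, then $(A(z)w)_i>\alpha w_i$.*

#### 2.3.2 Each Tipping Point Has Its Own Saturated Sub-population

Consider a cluster of type II. Fix $u$ and put $x=X(u)$. A *block* is a strongly connected component $C$ of the network. For $z\in[0,1]^C$, let $\hat z$ equal $z$ on $C$ and $x$ elsewhere, and put $F^C(z)=(F_i(\hat z,u))_{i\in C}$.

A *tipping state* of $C$ is a zero $y$ of $F^C$ with $y\ge x_C$ and $y\ne x_C$. It is an equilibrium that $u$ only just eliminates.

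For a zero $z$ of $F^C$, call a set $T$ *admissible* if

$$T^-(z):=\{i\in C:u_i>\eta_iz_i\}\ \subseteq\ T\ \subseteq\ \{i\in C:u_i\ge\eta_iz_i\}.$$

Write $A^C_T(z)$ for the $C\times C$ block of $A_T(\hat z)$. Bounding the minimum in (1) by $\eta_iI_i$ on $T$ and by $u_i$ off $T$ gives

$$F^C(z+d)\ge A^C_T(z)d-d\circ B_{CC}d \tag{6}$$

for admissible $T$. Equality holds if $z+d$ is a zero for which $T$ is also admissible.

**Lemma 3.**

*(a) If $F^C(y)\gg0$, then $y\le x_C$.*

*(b) If $T$ is admissible for $x_C$, then $\sigma(A^C_T(x_C))\le0$.*

*(c) A tipping state $y$ has exactly one admissible set $T$, and $\sigma(A^C_T(y))=0$.*

*(d) The tipping states form a finite, possibly empty, chain $y^1\gg\dots\gg y^\ell\gg x_C$. Their admissible sets satisfy*

$$T_1\subsetneq\dots\subsetneq T_\ell\subsetneq T_{\ell+1}:=T^-(x_C).$$

*Proof.* (a) Take a strict state $I$ close to $x$ and replace $I_C$ by $\max(I_C,y)$. Each $F_i$ is continuous and nondecreasing in the other coordinates, so the new state is strict. Lemma 1(a) gives $y\le x_C$.

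We next note that distinct zeros $z\le z'$ of $F^C$ satisfy $z\ll z'$. Otherwise strong connectivity gives $i,j\in C$ with $z_i=z'_i$, $z_j<z'_j$ and $\beta_{ij}>0$. Since $z_i<1$, this implies $F_i^C(z')>F_i^C(z)$, which is impossible.

(b), (c) Let $z$ be $x_C$ or a tipping state, let $T$ be admissible, and let $r\gg0$ be a right eigenvector for $\sigma=\sigma(A^C_T(z))$. If $\sigma>0$, then (6) gives $F^C(z+\varepsilon r)\gg0$ for small $\varepsilon>0$, contradicting (a). If $z$ is a tipping state and $\sigma<0$, then $z-\varepsilon r$ gives the same contradiction, because $z\gg x_C$. Thus $\sigma=0$ for every admissible set of a tipping state. Strict monotonicity of $\sigma$ forces its smallest and largest admissible sets to coincide.

(d) Suppose two tipping states are not ordered, and let $z$ be their componentwise maximum. Then $F^C(z)\ge0$, and $z$ is not a zero by the observation above. Choose $j$ with $F^C_j(z)>0$ and raise $z_j$ slightly. This keeps $F^C_j$ positive, makes $F^C_i$ positive whenever $\beta_{ij}>0$, and decreases no other component. Repeating along the network produces $z'\ge z$ with $F^C(z')\gg0$, contradicting (a). So the tipping states form a chain.

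Now let $x_C\le z\ll y$ be zeros, and let $T$ be the admissible set of $y$. Clearly $T\subseteq T^-(z)$. If these sets were equal, $T$ would be admissible for both zeros. With $d=y-z$, equality in (6) would give $A^C_T(z)d=d\circ B_{CC}d$, and hence

$$F^C(z+d/2)\ge\tfrac14\,d\circ B_{CC}d\gg0.$$

This contradicts (a). The inclusions are therefore strict, and the chain is finite. ∎

#### 2.3.3 Moving Resources Without Losing Saturation

**Lemma 4.** *Consider a cluster of type I–IV and an allocation $u$. Put $x=X(u)$, and let $P$ be the partially treated set. There is a linear map $\xi\mapsto(\delta,v)$ on $\mathbb R^P$ with the following properties.*

*(i) $\delta_i=0$ whenever $u_i=0$, and $v\ne0$ whenever $\xi\ne0$.*

*(ii) If $\delta_i=0$ for all import-driven $i$, then for all sufficiently small $|\tau|$,*

$$e^{X(u+\tau\delta)-x}-1\le\tau v. \tag{7}$$

*Proof.* Let $S$ be the saturated set, $H=\{i:x_i>0\}$, and $Y=\{i\in H:u_i=\eta_ix_i\}$. Steps 1–4 concern types II–IV.

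**Step 1: the restriction of $A_S(x)$ to $H$ has $\sigma<0$.**

For type II, take a strict state $x+d$ close to $x$. Then $d\le0$, and $d$ vanishes off $H$. For $i\in H$,

$$0<F_i(x+d,u)=(A_S(x)d)_i-d_i(Bd)_i\le(A_S(x)d)_i,$$

so we may take $r=-d$ in the criterion of Sect. 2.1.

For types III and IV, $H$ is the whole cluster. Suppose an irreducible diagonal block of $A_S(x)$ has $\sigma\ge0$. Extend its positive right eigenvector $r$ by zero. By (4), $x-\varepsilon r$ is a positive supersolution for small $\varepsilon>0$. This contradicts Lemma 1(b).

**Step 2: construction of the map.**

Set $v=0$ off $H$. By Step 1, $v$ is determined on $H$ by

$$(A_S(x)v)_i=\xi_i\quad(i\in P),\qquad (A_S(x)v)_i=0\quad(i\in H\setminus P).$$

Put $\delta_i=\xi_i$ on $P$ and $\delta_i=\eta_iv_i$ on $Y$. All other coordinates of $\delta$ are zero, except for the following ones in type II.

In each block $C$, use Lemma 3(d) to choose $i_p\in T_{p+1}\setminus T_p$ for $1\le p\le\ell$. These indices are distinct and satisfy $u_{i_p}>\eta_{i_p}x_{i_p}$. By Lemma 3(c), $A^C_{T_p}(y^p)$ has a left null vector $q^p\gg0$. Define the $\delta_{i_p}$ by

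$$\sum_{i\in C\setminus T_p}q^p_i\delta_i=\sum_{i\in C}q^p_i(1-y^p_i)\sum_{j\notin C}\beta_{ij}v_j,\qquad 1\le p\le\ell. \tag{8}$$

The $p$th equation contains $\delta_{i_p}$ with a positive coefficient, and contains no $\delta_{i_{p'}}$ with $p'<p$. The system is therefore triangular and has a unique solution, which is linear in $\xi$.

Property (i) holds by construction. We also have

$$(A(x)v)_i=\eta_iv_i\quad(i\in S\cap H),\qquad (A(x)v)_i=\delta_i\quad(i\in(H\setminus S)\cup Y). \tag{9}$$

From now on, assume that $\delta$ vanishes on the import-driven sub-populations.

**Step 3: proof of (7) for type II.**

Order the blocks so that infection passes only from earlier blocks to later ones. Suppose (7) holds on all blocks before $C$, but fails on $C$ along a sequence $\tau\to0$. Pass to a subsequence along which $X(u+\tau\delta)$ converges.

The limit is an equilibrium for $u$, and it is at least $x$ by lower semicontinuity. By the induction hypothesis it equals $x$ on the earlier blocks. Its restriction $z$ to $C$ is thus $x_C$ or a tipping state. Since $C$ is strongly connected, either $z=0$ or $z\gg0$.

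Take $\tau$ far along the subsequence. Let $I\le X(u+\tau\delta)$ be any state that is strict for $u+\tau\delta$ and sufficiently close to $X(u+\tau\delta)$.

Suppose first that $z=0$. Then $x_C=0$, so every $j\notin C$ that infects $C$ has $x_j=v_j=0$. By induction, $I_j=0$ for these $j$. Since $I_C$ is small, the treatment terms on $C$ are the same for $u+\tau\delta$ as for $u$. Hence $I_C$, extended by zero, is strict for $u$. Lemma 1(a) gives $I_C=0$. Thus $X_C(u+\tau\delta)=0$ and (7) holds on $C$, a contradiction.

Suppose now that $z\gg0$. Then $I_C\gg0$, and the set

$$T=\{i\in C:\eta_iI_i\le u_i+\tau\delta_i\}$$

is admissible for $z$. Put $w=e^{I-\hat z}-1$. We claim that

$$(A_T(\hat z)w)_i>\tau\delta_i\mathbf 1_{i\notin T}\qquad(i\in C).$$

For $i\in T$ we have $g_i(\hat z)=\eta_iz_i$ and $g_i(I)>\eta_iI_i$, so Lemma 2(b) applies. For $i\notin T$ we have $g_i(\hat z)=u_i$ and $g_i(I)>u_i+\tau\delta_i$. If $i$ is locally driven, apply Lemma 2(a). Otherwise $\delta_i=0$, and Lemma 2(b) applies with $\alpha=0$. This proves the claim.

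On earlier blocks $w_j\le\tau v_j$, so

$$(A^C_T(z)w_C)_i+\tau(1-z_i)\sum_{j\notin C}\beta_{ij}v_j>\tau\delta_i\mathbf 1_{i\notin T}\qquad(i\in C). \tag{10}$$

If $z=y^p$, then $T=T_p$. Multiplying (10) by $q_i^p$, summing, and using (8) gives $0>0$.

Hence $z=x_C$. Subtracting $\tau$ times (9) from (10) gives

$$A^C_T(x_C)(w_C-\tau v_C)\gg0.$$

This matrix has $\sigma\le0$ by Lemma 3(b), and multiplication by its positive left eigenvector excludes $\sigma=0$. Therefore $w_C\le\tau v_C$. Letting $I\to X(u+\tau\delta)$ gives (7) on $C$, again a contradiction.

**Step 4: proof of (7) for types III and IV.**

Put $I^\tau=x+\log(1+\tau v)$. We first check that $0\ll I^\tau\le\bar I$ for small $|\tau|$. Let $U=\{i:x_i=\bar I_i\}$. For $i\in U$,

$$0\le\min(\eta_ix_i,u_i)=g_i(x)\le g_i(\bar I)=0.$$

Thus $u_i=0$, and every $j$ with $\beta_{ij}>0$ lies in $U$. The equations for $v_U$ form a closed homogeneous system, so $v_U=0$ by Step 1. The bounds on $I^\tau$ follow.

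Now apply Lemma 2 with $z=x$ and $w=\tau v$, using part (b) in its contrapositive form. By (9),

$$g_i(I^\tau)\le\eta_iI_i^\tau\quad(i\in S),\qquad g_i(I^\tau)\le u_i+\tau\delta_i\quad(i\in(H\setminus S)\cup Y).$$

For $i\in Y$ both bounds hold. For $i\notin Y$ and small $|\tau|$, the bound that holds is the smaller of the two. So $I^\tau$ is a positive supersolution for $u+\tau\delta$, and Lemma 1(b) gives (7).

**Step 5: type I.**

If $P$ is empty, take $\delta=v=0$. Otherwise use the type II map for $I(0)=1$. By Lemma 1(c), that initial state has the same outcome at $u$. By comparison (Appendix A), its outcome bounds ours from above at $u+\tau\delta$. ∎

#### 2.3.4 Few Sub-populations Are Partially Treated

*Proof of Theorem 1.* The objective is lower semicontinuous on a compact set, so it attains its minimum.

Suppose that $u$ has a partially treated set $P$ with $|P|\ge m(u)+2$. Combine the maps of Lemma 4 over all clusters. Impose the conditions $c\cdot\delta=0$ and $\delta_i=0$ for each treated import-driven $i$. These are $m(u)+1$ homogeneous linear conditions on $\xi\in\mathbb R^P$, so they have a solution $\xi\ne0$. For this solution $v\ne0$.

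For small $|\tau|$, the allocation $u+\tau\delta$ is nonnegative and costs the same as $u$. Choose $\tau\ne0$ with $\tau N\cdot v\le0$. By (7) and strict concavity of the logarithm,

$$J(u+\tau\delta)-J(u)\le\sum_iN_i\log(1+\tau v_i)<\tau N\cdot v\le0.\qquad∎$$

## 3 Results

### 3.1 How Much Coupling Is Allowed?

Since $1/\bar s_i=1+(B\bar I)_i\le1+\beta_{ii}+b_i$, sub-population $i$ is locally driven whenever

$$(1+b_i)^2\le(1-b_i)\beta_{ii}. \tag{11}$$

This involves only row $i$ of $B$. It admits any $b_i<1$ once $\beta_{ii}$ is large enough.

Suppose instead that $\beta_{ii}=\beta$ and $b_i=b$ for all $i$, with $R_0=\beta+b>1$. Then $\bar s_i=1/R_0$, and (5) reduces to

$$\frac b{R_0}\le\frac1{R_0+1}.$$

For $R_0=2$, a third of all transmission may occur between sub-populations. In the settings of Table 1, at most one sub-population is then partially treated at an optimum, whatever the network, sizes, costs and budget.

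### 3.2 The Bound Is Attained

**Theorem 2.** *Let $m\ge1$, $\beta>1$ and $b>4\beta/(\beta-1)$. There is a type II system with exactly $m$ import-driven sub-populations in which every optimal allocation partially treats $m+1$ sub-populations. For $m=1$, the import-driven sub-population has $\beta_{ii}=\beta$ and $b_i=b$.*

For large $\beta_{ii}$, the range of $b_i$ in (11) therefore cannot be enlarged by more than a factor $4+o(1)$. In particular, no fixed positive bound on $b_i/\beta_{ii}$ can replace (5).

*Proof.* We build sub-populations $1,\dots,m+1$ and then add a sub-population $0$ that infects none of them. Vectors below are indexed by $1,\dots,m+1$.

Set $\beta_{ii}=\beta$. For distinct $i,j\le m$ set $\beta_{ij}=2\beta$, and for $i\le m$ set $\beta_{i,m+1}=b$. The other entries are zero. Put $R=(2m-1)\beta$. Then $\bar s_{m+1}=1/\beta$, and the other $\bar s_i$ share a value $s<1/R$.

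Take $c_i=1$ for $i\le m$, and choose $c_{m+1}=\zeta$ with

$$\frac{mb}{R(\beta-1)}<\zeta<\frac{mb^2}{4\beta R}.$$

The hypothesis on $b$ makes this possible. The entries of $A(\bar I)^{\mathsf T}c$ are $sR-1/s$ and $msb-\zeta(\beta-1)$, all of which are negative.

Write $\Sigma=\sum_{i\le m}d_i$, and define $\nu\gg0$ by $\nu\cdot d=b\Sigma+2\zeta\beta d_{m+1}$. Completing the square gives

$$Q(d):=\sum_ic_id_i(Bd)_i=\frac{(\nu\cdot d)^2}{4\zeta\beta}-\Big(\frac{b^2}{4\zeta\beta}-\frac Rm\Big)\Sigma^2-\beta\sum_{i\le m}\Big(d_i-\frac\Sigma m\Big)^2.$$

Hence $Q(d)\le(\nu\cdot d)^2/(2\zeta\beta)-\kappa|d|^2$ for some $\kappa>0$.

Choose $N=\rho\nu$, with $\rho>0$ so small that $A(\bar I)^{\mathsf T}c+N\ll0$. Give these sub-populations a common efficacy $\eta$. All their outcomes lie in the box $[\underline I,\bar I]$, as does the greatest solution $x$ of $g(x)=\eta x/2$. The box shrinks to $\bar I$ as $\eta\to0$, because $g(\theta\bar I)\gg0$ for $0<\theta<1$. Fix $\eta$ so small that $x\gg0$,

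$$a:=-A(x)^{\mathsf T}c-N\gg0,$$

and $|\nu\cdot(I-x)|\le2\zeta\beta\rho$ throughout the box.

Now set $\beta_{00}=2$ and $\beta_{0j}=\varepsilon a_j$, with $\varepsilon>0$ so small that $b_0\le1/10$. Sub-populations $0$ and $m+1$ satisfy (11). The external force of infection on $0$ is $h(I)=\varepsilon a\cdot I$. The maximum of $g_0$ over $I_0$ is

$$\phi(h)=h+(1-h)^2/8,$$

attained at $I_0=(1-h)/4>1/8$. Define

$$c_0=\frac1{\varepsilon\phi'(h(x))},\qquad K(I)=c_0\phi(h(I))+c\cdot g(I),\qquad M=K(x).$$

If $x+d$ lies in the box and $N\cdot d\le0$, then convexity of $\phi$ and (4) give

$$K(x+d)-M\ge-N\cdot d-Q(d)\ge\kappa|d|^2. \tag{12}$$

Finally, take $N_0=16\sum_{i\ge1}N_i$ and $\eta_0>16$, choosing $k_0$ to give the stated $c_0$.

Consider the allocation $u_i=g_i(x)$ for $i\ge1$ and $u_0=\phi(h(x))$, which costs $M$. Its greatest equilibrium on $1,\dots,m+1$ is $x+d$ with $d\ge0$ and $g(x+d)=g(x)$. By (4), $c^{\mathsf T}A(x)d\ge0$, which forces $d=0$. Every strict state then has $g_0\le u_0$, so $I_0>0$ implies $\eta_0I_0<g_0\le1$. Consequently

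$$\min J\le N\cdot x+N_0/\eta_0<N_0/8.$$

Let $(X_0,I)$ be the outcome of any optimal allocation $u$. Then $X_0<1/8$, so Lemma 3(a) requires $u_0\ge\phi(h(I))$. Also $u_i\ge g_i(I)$ for $i\ge1$. Therefore

$$K(I)\le M,\qquad N\cdot I\le N\cdot x+N_0/\eta_0.$$

By (12) and compactness, all such $I$ tend to $x$ as $\eta_0\to\infty$. For large $\eta_0$ we thus have $0<g_i(I)<\eta I_i$, which means that $1,\dots,m+1$ are all partially treated. Only $1,\dots,m$ can be import-driven. By Theorem 1 all of them are, and sub-population $0$ is not partially treated. ∎

### 3.3 Intermediate Initial Conditions Can Favour Spreading Resources

Outside the settings of Table 1, partial treatment has another use. It can delay outbreaks in several sub-populations until a neighbour has been brought under control.

**Theorem 3.** *For every $\ell\ge2$ and all sufficiently small $\varepsilon>0$, there is a system of $\ell+1$ locally driven sub-populations, with $\beta_{ij}\le\varepsilon$ for $i\ne j$, together with an initial state and a budget, with the following property. Some feasible allocation has $J\le2\varepsilon\ell$, whereas every feasible allocation that partially treats fewer than $\ell$ sub-populations has $J\ge1/16$.*

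*Proof.* Take all $\mu_i=1$ and $\beta_{ii}=2$. The only couplings are $\beta_{0j}=\varepsilon$ for $1\le j\le\ell$. Condition (11) holds for small $\varepsilon$.

For $j\ge1$, take $\eta_j=1/2$ and $I_j(0)=a\in(0,1/8)$. Write $y(t;u_j)$ for the resulting solution. If $0<u_j<1/8$, its limit exceeds $1/4$ and $j$ is partially treated. Define the continuous functions

$$\Psi(u)=\frac{15}{16}\int_0^\infty\tfrac34e^{-3t/4}y(t;u)\,dt,\qquad\chi(u)=\Psi(u)+8\Psi(0)u.$$

The logistic solution satisfies $y(t;0)\ge1/3$ for $t\ge\log(1/a)$, so $\Psi(0)\ge\frac5{16}a^{3/4}$. Also $y(t;1/16)\le ae^{t/2}$ for $t\le2\log(1/(8a))$, so $\Psi(1/16)\le3a+(8a)^{3/2}$.

Fix $a$ so small that $\Psi(1/16)<\Psi(0)/2$. Then $\chi(1/16)<\Psi(0)$, so $\chi$ has a minimum

$$\chi(u^*)=\Psi(0)-3\Delta,\qquad 0<\Delta<1.$$

If $j$ is not partially treated, then $u_j=0$ or $u_j\ge1/8$, and so $\chi(u_j)\ge\Psi(0)$.

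For sub-population $0$, take $\eta_0=2$ and $I_0(0)=1/16$. Write

$$u_0=\tfrac7{128}+\varepsilon\omega,\qquad D=\omega-\sum_{j\ge1}\Psi(u_j).$$

We claim that for small $\varepsilon$, uniformly in $u_1,\dots,u_\ell$,

$$D\ge\Delta\ \Rightarrow\ \limsup_{t\to\infty}I_0\le\varepsilon\ell,\qquad D\le-\Delta\ \Rightarrow\ \liminf_{t\to\infty}I_0\ge\tfrac1{16}. \tag{13}$$

By comparison it suffices to take $D=\pm\Delta$, so that $|\omega|\le\ell+1$. Put $I_0=1/16+\varepsilon z$ and $\Lambda(t)=\sum_{j\ge1}I_j(t)$. While $2I_0>u_0$,

$$\dot z=\tfrac34z+\tfrac{15}{16}\Lambda-\omega-\varepsilon(2z^2+z\Lambda),\qquad z(0)=0.$$

For $\varepsilon=0$, the solution differs from $-\frac43De^{3t/4}$ by at most $\frac43(2\ell+1)$. Let $Z=4\ell+4$. By Gronwall's inequality, there is a fixed time at which, for all small $\varepsilon$, we have $z>Z$ if $D=-\Delta$ and $z<-Z$ if $D=\Delta$.

In the first case $z$ stays above $Z$, since $\dot z>0$ at $z=Z$. In the second case, throughout the region $I_0\le1/16-\varepsilon Z$,

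$$\dot I_0=\max(g_0-u_0,\ g_0-2I_0)\le\max(-\varepsilon,\ \varepsilon\ell-I_0).$$

This proves (13).

Take $N_0=c_0=1$, and $N_j=\varepsilon$ and $c_j=8\varepsilon\Psi(0)$ for $j\ge1$. Let $M=\frac7{128}+\varepsilon(\ell\chi(u^*)+\Delta)$. The budget constraint becomes

$$D\le\Delta-\sum_{j\ge1}\big(\chi(u_j)-\chi(u^*)\big).$$

The choice $u_j=u^*$ and $D=\Delta$ is feasible and gives $J\le2\varepsilon\ell$. If some $j\ge1$ is not partially treated, feasibility forces $D\le-2\Delta$. Then $D\le-\Delta$ also holds for $\theta u$ with $\theta$ close to $1$, and $J\ge1/16$. ∎

## 4 Discussion

In the settings of Table 1, concentrating treatment is optimal well beyond the case of independent sub-populations. Transmission between locally driven sub-populations can change which ones should be saturated and what this costs, but it cannot make two partial treatments optimal. Each treated import-driven sub-population permits at most one further exception. No formula for the equilibria is needed, because Lemma 3 supplies a separate saturated sub-population with which to compensate for each tipping point.

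Dangerfield et al. (2019) also state that saturation should continue until no further sub-population is affordable. We have omitted that clause because it can fail even without coupling. Take two isolated sub-populations at their endemic levels, with $\beta_{ii}=2$, $\eta_i=1/4$, $N=(100,1)$, $k=(1,10)$ and $M=15/4$. Only the second can be saturated, which uses the whole budget and lowers $J$ by $1/8$. Spending the budget on the first lowers $J$ by at least $15/16$.

Several questions remain open. For large $\beta_{ii}$, we have located the admissible range of $b_i$ only between the constants $1$ and $4$. Theorem 3 shows that initial states must be restricted, but we do not claim that Table 1 lists every case in which the bound holds. Our results give the form of an optimum and do not provide an efficient way to select the saturated set. With coupling, the cost of saturating one sub-population depends on the allocation to the others, so that selection is no longer an ordinary knapsack problem.

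## 5 Appendix

### A Long-Term Behaviour of the Coupled Model

The right-hand side of (1) is Lipschitz and leaves $[0,1]^n$ invariant, and $F_i$ is nondecreasing in $I_j$ for $j\ne i$. We use the comparison principle for such cooperative systems (Hirsch and Smith 2005, Sect. 3). Solutions are nondecreasing in the initial state and nonincreasing in $u$. A solution starting at a subsolution increases to an equilibrium, and one starting at a supersolution decreases to an equilibrium.

In particular, the solution from $(1,\dots,1)$ decreases to a greatest equilibrium $E(u)\le E(0)=\bar I$, which lies above every subsolution. Every strict state is a subsolution, since $F_i\ge0$ when $I_i=0$. We also use the standard scaling property of SIS models, which here reads

$$F_i(\rho I,\rho u)=\rho F_i(I,u)+\rho(1-\rho)I_i(BI)_i,\qquad0<\rho\le1. \tag{14}$$

*Proof of Lemma 1.*

*Type II.* The solution lies between $E(u)$ and the solution from $(1,\dots,1)$, so it tends to $E(u)$. Hence $X(u)=\lim_{\theta\downarrow1}E(\theta u)$, which is an equilibrium by continuity. A state that is strict for $u$ is strict for all nearby allocations, and so lies below $X(u)$. By (14), the states $E(\theta u)/\theta$ are strict for $u$, and they tend to $X(u)$. This proves (a). Since strictness persists when $u$ is perturbed, (a) implies lower semicontinuity.

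*Types III and IV.* For $0<\rho\le1$,

$$F(\rho\underline I,u)\ge g(\rho\underline I)-\rho\,\eta\circ\underline I=\rho(1-\rho)\,\underline I\circ B\underline I.$$

Every supersolution $z\gg0$ satisfies $z\ge\underline I$. Otherwise take $\rho=\min_iz_i/\underline I_i<1$. At a minimising index, $F_i(z,u)\ge F_i(\rho\underline I,u)>0$, a contradiction.

The solution from $\rho\underline I$ therefore increases to a positive equilibrium that lies below every positive supersolution. This is the least positive equilibrium $L(u)$, and it does not depend on $\rho$. For type III, comparison gives $I(t)\to L(u)$.

For type IV, put $d=E(u)-L(u)\ge0$. Then

$$0\le g(E(u))-g(L(u))\le A(L(u))d\le A(\underline I)d.$$

Since $\sigma(A(\underline I))<0$, we obtain $d=0$. Comparison again gives $I(t)\to L(u)$.

Any limit point of $L(u')$ as $u'\to u$ is an equilibrium above $\underline I$, and hence above $L(u)$. Thus $L$ is lower semicontinuous. It is also nonincreasing, so $X=L$. This proves (b).

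*Type I.* Bounded scalar solutions converge, so $X(u)$ is an equilibrium. The function $X$ is nonincreasing. It is right-continuous at $u>0$ by (2), and at $u=0$ because $g>0$ on $(0,\bar I)$. It is therefore lower semicontinuous.

Suppose the sub-population is partially treated. For $\theta$ close to $1$, the limit under $\theta u$ is a root of the concave quadratic $g(I)-\theta u$ at which $\eta I>\theta u$. The smaller of two distinct roots is then repelling. It can be the limit only if it equals $I(0)$, which happens for at most one $\theta$. For all other such $\theta$, the limit is the largest root, which is $E(\theta u)$. This proves (c). ∎

### B The Tangent Inequalities

*Proof of Lemma 2.* (a) The path $I(\theta)=z+\log(1+\theta w)$, $0\le\theta\le1$, runs from $z$ to $I$ within $[0,\bar I]$. Its derivative $\pi$ satisfies $\pi(0)=w$ and $\pi_j'=-\pi_j^2$. With $s=1-I_i(\theta)$ and $\lambda=(BI(\theta))_i$, equation (4) gives

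$$\begin{aligned}\frac{d^2}{d\theta^2}g_i(I(\theta))&=\big[1+\lambda-(2+s)\beta_{ii}\big]\pi_i^2-\sum_{j\ne i}\beta_{ij}\big(s\pi_j^2+2\pi_i\pi_j\big)\\&\le\Big[1+\lambda+\frac{b_i}s-(2+s)\beta_{ii}\Big]\pi_i^2.\end{aligned}$$

Here we used $s\pi_j^2+2\pi_i\pi_j\ge-\pi_i^2/s$. Since $s\ge\bar s_i$ and $1+\lambda\le1/\bar s_i$, the last bracket is nonpositive by (5). So $g_i$ is concave along the path and lies below its tangent at $\theta=0$.

(b) Put $d=I-z$, $s=1-z_i$ and $\Gamma=1+\alpha+(Bz)_i$. Then $w\ge d$ and $d_i<s\le1$. The identity

$$g_i(I)-\alpha I_i-\rho=(1-I_i)\big(1+\alpha+(BI)_i\big)-(1+\alpha+\rho)$$

turns the hypotheses into $(s-d_i)(\Gamma+(Bd)_i)>s\Gamma$. Consequently

$$\frac{s(Bw)_i}\Gamma\ge\frac{s(Bd)_i}\Gamma>\frac{sd_i}{s-d_i}\ge\frac{d_i}{1-d_i}\ge e^{d_i}-1=w_i.$$

The third inequality holds because the difference is $d_i^2(1-s)/[(s-d_i)(1-d_i)]$. The fourth follows from $e^{-d_i}\ge1-d_i$. Finally,

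$$(A(z)w)_i-\alpha w_i=s(Bw)_i-\Gamma w_i>0.\qquad∎$$

## References

Anderson ST, Laxminarayan R, Salant SW (2012) Diversify or focus? Spending to combat infectious diseases when budgets are tight. J Health Econ 31:658–675

Berman A, Plemmons RJ (1994) Nonnegative matrices in the mathematical sciences. SIAM, Philadelphia

Dangerfield CE, Vyska M, Gilligan CA (2019) Resource allocation for epidemic control across multiple sub-populations. Bull Math Biol 81:1731–1759

Delmas J-F, Dronnier D, Zitt P-A (2025) Optimal vaccination strategies for an heterogeneous SIS model. arXiv:2503.15960

Hillestad RJ, Jacobsen SE (1980) Reverse convex programming. Appl Math Optim 6:63–78

Hirsch MW, Smith HL (2005) Monotone dynamical systems. In: Handbook of differential equations: ordinary differential equations, vol 2. Elsevier, Amsterdam, pp 239–357

Preciado VM, Zargham M, Enyioha C, Jadbabaie A, Pappas GJ (2014) Optimal resource allocation for network protection against spreading processes. IEEE Trans Control Netw Syst 1:99–108

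Rowthorn RE, Laxminarayan R, Gilligan CA (2009) Optimal control of epidemics in metapopulations. J R Soc Interface 6:1135–1144
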